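# Nested Neural Networks with Nearly Orthogonal Subpatterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested networks were proposed in order to obtain a vast storage capacity, together with error correction, from small overlapping subnetworks that each store a few well separated subpatterns. When every neuron is shared, the agreement conditions between such subnetworks far outnumber the available choices. It is shown that exponential capacity is nevertheless possible for every nesting degree $S\ge2$, with subnetworks of bounded size whose subpatterns are as close to orthogonal as desired. The nesting is not spatially local. It is taken from the intersections of curves on Picard modular surfaces. Retrieval uses symmetric connections and one indicator neuron for each stored subpattern. Once the indicators have been set by the probe, any set of errors affecting at most a fraction $\max\{1/200,\ 1/4-3/\sqrt S\}$ of the pattern neurons is corrected, in every update order. The limit $1/4$ is the best possible. The construction also gives expander codes of bounded degree and positive rate whose local codes have relative distance arbitrarily close to 1.

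## 1 Introduction

An associative memory is a network of threshold neurons which, started near a stored pattern, settles in that pattern. In the model of Hopfield [1], the synaptic parameters are sums of outer products of the patterns, and retrieval depends on the patterns being nearly orthogonal. McEliece et al. [2] showed that $N$ neurons then store only about $N/(2\ln N)$ random patterns.

Baram [3] proposed to divide the network into small subnetworks, each storing a few subpatterns, and to let every neuron belong to several subnetworks. The number of these is the nesting degree. Orthogonality is easier to arrange for short subpatterns, their combinations should give exponentially many patterns, and the shared neurons should allow each subnetwork to be corrected by its neighbors. The analysis of error correction in [3] assumes that the subpatterns do not conflict on the shared neurons, whereas the count of patterns combines them freely. These two requirements work against each other. A change from one subpattern to an orthogonal one reverses half the neurons of a subnetwork, and each reversal forces a change in other subnetworks. It is therefore not evident that more than a few conflict-free patterns can exist when the overlaps are strong enough to correct errors.

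The same difficulty is known for the codes of Tanner [4] and the expander codes of Sipser and Spielman [5] and Zémor [6]. If each symbol belongs to $S$ linear local codes of rate $r$, a count of equations guarantees the overall rate

$$1-S(1-r).\tag{1}$$

This is positive only for $r>1-1/S\ge 1/2$, and nearly orthogonal subpatterns have a rate close to zero. Product codes have positive rate for every $r$, but their local codes grow with the total length. So do those of Kopparty and Tamo [7]. Dinur, Liu and Zhang [8] studied codes with bounded local length, for which a positive overall rate was established when the local rate is high.

Neural memories of large capacity have avoided this regime. Hillar and Tran [9] stored $2^{\Theta(\sqrt N)}$ patterns with tolerance to random errors. Karbasi, Salavati and Shokrollahi [10] stored exponentially many nonbinary patterns in overlapping clusters that obey linear constraints. Chaudhuri and Fiete [11] obtained exponential capacity and correction of a constant fraction of errors from expander codes. Their capacity bound is a constraint count of the type (1), and two of their permitted local configurations may differ in only two bits.

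It is shown here that the count (1) is not an obstacle. For every $S\ge2$ and $\varepsilon>0$, there are arbitrarily large networks in which the subnetworks have a fixed size $K$, every pattern neuron belongs to exactly $S$ subnetworks, and two subnetworks share at most one neuron. Each subnetwork stores at most $\varepsilon K$ subpatterns, with mutual inner products between $0$ and $\varepsilon K$. These combine without conflict into $2^{cN}$ patterns, where $c>0$ depends only on $S$ and $\varepsilon$. A constant fraction of worst-case errors is corrected already at nesting degree 2, and the guaranteed fraction tends to the optimal value $1/4$ as the nesting degree increases. We know of no earlier codes of positive rate whose local codes have bounded length, have relative distance close to 1, and overlap as a good expander.

The patterns are the values of modular forms at the points where certain curves on a surface meet. Their number is obtained from the Riemann–Roch theorem on the surface, which takes the place of (1). The use of special points of modular varieties for coding goes back to Tsfasman, Vlăduţ and Zink [12]. The study of a code on a surface through its restrictions to curves appears in the work of Hansen [13] and of Voloch and Zarzar [14]. The geometry of the surfaces is quoted from the literature. Indicator neurons with mutual inhibition, set while the probe is held, are taken from [11], and the analysis of error correction follows the expansion method of [5, 6].

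The result departs from the scheme of [3] in three respects. The subpatterns are nearly, rather than exactly, orthogonal. Each is associated with an indicator neuron, rather than added to an outer-product matrix. Finally, the subnetworks are not neighborhoods in a Euclidean pattern field.

## 2 Nested Network Structures

A *nested network of nesting degree $S$* will mean a set of $N$ pattern neurons and a collection of subnetworks of $K$ neurons each, such that every neuron belongs to exactly $S$ subnetworks and two subnetworks have at most one neuron in common. We first describe a system of points and blocks, and then turn it into such a network.

Let $p\ge5$ be a prime with $p\equiv2\pmod 3$, so that $p$ is inert in $\mathbb Q(\sqrt{-3})$. For $\ell\ge3$ prime to $p$, let $Y_\ell$ be the Picard modular surface of this field, of full level $\ell$, over $\overline{\mathbb F}_p$. Let $X_\ell$ be its smooth compactification, $C$ the boundary divisor, and $L$ the line bundle of modular forms of weight one. Only the following facts will be used. They are collected by de Shalit and Goren [15, Sections 1 and 2] (see also [16]), and rest on the work of Larsen [17], Bültel and Wedhorn [18] and Vollaard [19].

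**(F1)** The surface $X_\ell$ is the reduction, in a smooth projective family, of a surface of characteristic zero. Over $\mathbb C$, each connected component of the latter is a quotient of the unit ball by a principal congruence group of level $\ell$, completed by a nonempty set of disjoint elliptic curves.

**(F2)** The canonical class $\kappa$ of $X_\ell$ is numerically equivalent to $3L-C$.

**(F3)** The bundle $L^{p^2-1}$ has a section, the Hasse invariant, whose divisor is the supersingular locus $Z$. This is a nonempty reduced curve, disjoint from $C$.

**(F4)** For all sufficiently large $\ell$, the irreducible components of $Z$ are smooth curves of genus $p(p-1)/2$. Each contains $p^3+1$ singular points of $Z$, and each singular point lies on $p+1$ components. Two components are disjoint or meet transversally at one point.

**(F5)** If $\ell_0$ divides $\ell$, the natural map $Y_\ell\to Y_{\ell_0}$ is finite and étale, and it pulls $L$ back to $L$ and $Z$ back to $Z$.

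Fix a level $\ell_0$ large enough for (F4), and let $\ell$ be a multiple of it, prime to $p$. Let $X$ be a connected component of $X_\ell$ that meets $Z$, and restrict all the above to $X$. Denote the components of $Z$ by $Z_1,\dots,Z_n$, its set of singular points by $P$, and the *blocks* by $B_i=P\cap Z_i$. Counting incidences gives

$$|P|=n(p^2-p+1).\tag{2}$$

Each $Z_i$ meets $D=p(p^3+1)$ other components. The adjunction formula (see [20, Chapter V] for the general theory of surfaces) and (F3) yield

$$Z_i^2+3L\cdot Z_i=p^2-p-2,\qquad (p^2-1)\,L\cdot Z_i=Z_i^2+D.$$

Solving these equations, and using $(p^2-1)L^2=L\cdot Z$, we obtain

$$L\cdot Z_i=p^2-1,\qquad Z_i^2=-(2p^2+p-1),\qquad L^2=n.\tag{3}$$

The last identity is a form of the count of components in [16]. A positive multiple of $L$ is the effective divisor $Z$, and $L$ has positive degree on every component of $Z$. Hence $L$ has nonnegative degree on every curve, and $L\cdot C=0$. In particular, *a line bundle whose intersection number with $L$ is negative has no nonzero section*.

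The map in (F5) sends each $Z_i$ onto a component at level $\ell_0$. Both curves are smooth, and $L$ has the same degree on both, so this map of curves is an isomorphism. Since the map of surfaces is étale, it also matches the two blocks. It follows that $n$ is at least the degree of the covering on $X$. By (F1) this degree is unbounded, so $n$ can be made arbitrarily large while $p$ stays fixed.

Let $A$ be the adjacency matrix of the $D$-regular graph in which two blocks are joined if they meet. Suppose that $u\in\mathbb R^n$ has sum zero. Then $\sum u_iZ_i$ is orthogonal to $L$, and by the Hodge index theorem its square is not positive. In view of (3),

$$\frac{u^TAu}{D}\le\frac{2p^2+p-1}{p(p^3+1)}\,u^Tu\le\mu\,u^Tu,\qquad \mu=\frac3{p^2}.\tag{4}$$

Let $W$ contain a fraction $w$ of the blocks. Applying (4) to its indicator vector minus the constant $w$, we find that a random edge satisfies

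$$\Pr\{\text{both ends are in }W\}\le w^2+\mu w.\tag{5}$$

The network is now obtained by duplication. Let $2\le S\le p$, let $J=\binom{p+1}{S}$, and let $H$ be a power of 2, to be fixed in Section 3.2. Take a prime $R>p$ with $R\equiv1\pmod{JH}$. The subgroup of index $J$ in $\mathbb F_R^*$ has $J$ cosets, each of size $h=(R-1)/J$. Match these cosets with the $S$-element subsets of $\{0,\dots,p\}$, and write $U(a)$ for the subset matched with the coset of $a$. Choose a function $t:\mathbb F_R^*\to\{1,\dots,H\}$ that takes every value equally often on each coset. At each point $z\in P$, label the blocks through $z$ by distinct numbers $\alpha_{z,i}\in\{0,\dots,p\}$.

There is a subnetwork $(i,s)$ for each block $B_i$ and each $s\in\mathbb F_R$. There is a neuron $(z,a,b)$ for each $z\in P$, $a\in\mathbb F_R^*$ and $b\in\mathbb F_R$. This neuron belongs to the $S$ subnetworks

$$(i,\ b+\alpha_{z,i}\,a),\qquad z\in B_i,\quad \alpha_{z,i}\in U(a).\tag{6}$$

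Two copies of the same block share no neuron. Copies of different blocks determine $z$, and then $a$ and $b$, so they share at most one. The subnetwork $(i,s)$ contains one neuron for each $z\in B_i$ and each $a$ with $\alpha_{z,i}\in U(a)$. The structure is thus a nested network with

$$K=(p^3+1)\binom p{S-1}h,\qquad N=|P|\,R(R-1),\tag{7}$$

and it has $G=nR=NS/K$ subnetworks.

Join two subnetworks if they share a neuron. A random step from $(i,s)$ in this graph selects a uniform neighbor $B_j$ of $B_i$ and adds $(\alpha_{z,j}-\alpha_{z,i})a$ to $s$. Here $z$ is the common point of the two blocks, and $a$ is uniform on a union of cosets. The transition matrix decomposes according to the additive characters of $s$. For the trivial character it is $A/D$. A nontrivial character sums over a coset to at most $\sqrt R$ in absolute value, by the estimate for Gauss sums. The corresponding matrix is therefore bounded entrywise in absolute value by $(\sqrt R/h)A/D$, and its norm is at most $\sqrt R/h$. We take $R$ so large that $\sqrt R/h\le\mu$, as Dirichlet's theorem allows. Then (5) also holds for every set $W$ containing a fraction $w$ of the *subnetworks*. A random edge of this graph is obtained by choosing a random neuron and two of its subnetworks.

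## 3 Storage and Retrieval

### 3.1 Storage Capacity

Let $m$ be an integer with $4\le m\le p$. At level $\ell_0$, choose a basis vector in the fiber of $L^m$ at each singular point of $Z$, and pull these vectors back to level $\ell$. A section of $L^m$ then has a value in $\overline{\mathbb F}_p$ at each point of $P$ where it is defined.

Let $V_i$ be the space of the vectors of values on $B_i$ of the sections of $L^m$ over the curve $Z_i$. By (3), a nonzero section over $Z_i$ has at most $m(p^2-1)$ zeros, and

$$\frac{m(p^2-1)}{p^3+1}<\frac mp\le1.\tag{8}$$

Hence a section over $Z_i$ is determined by its values on $B_i$, two different words of $V_i$ agree on less than a fraction $m/p$ of the block, and $\dim V_i\le mp^2$.

Each $V_i$ is a copy of one of the finitely many such spaces at level $\ell_0$. There is therefore a finite field $\mathbb F_q$, independent of $\ell$, over which all of them are defined. From now on $V_i$ denotes the space over $\mathbb F_q$. The conflict-free combinations of local words form the code

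$$V=\{v\in\mathbb F_q^P:\ v|_{B_i}\in V_i\ \text{ for all } i\}.$$

Its dimension is unchanged if its defining equations are solved over $\overline{\mathbb F}_p$. Every section of $L^m$ over the whole of $X$ gives a solution. Suppose that such a section vanishes on $P$. By (8) it vanishes on every $Z_i$, so it is divisible by the Hasse invariant. The quotient is a section of a negative power of $L$, and must be zero. Consequently,

$$\dim V\ge h^0(X,L^m).\tag{9}$$

Since $(\kappa-mL)\cdot L=(3-m)n<0$, Serre duality gives $h^2(X,L^m)=0$. The Riemann–Roch theorem then yields

$$h^0(X,L^m)\ \ge\ \chi(\mathcal O_X)+\tfrac12\,mL\cdot(mL-\kappa)\ =\ \chi(\mathcal O_X)+\tfrac12\,m(m-3)\,n.\tag{10}$$

The term $\chi(\mathcal O_X)$ is nonnegative. Indeed, by (F1) it equals the same invariant of a complex surface that contains an elliptic curve. A complex projective surface with $\chi(\mathcal O)<0$ is birationally ruled over a curve of genus at least 2 [21, Chapter X], so it maps onto that curve with all fiber components rational. An elliptic curve can neither lie in such a fiber nor map onto the base.

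Finally, let $v\in V$ be nonzero, and let $W$ be the set of blocks on which it is not identically zero. A random step from a block of $W$ passes through a nonzero symbol with probability at least $1-m/p$, and then ends in $W$. By (5), $w\ge1-m/p-\mu$. The fraction of nonzero symbols of $v$ is at least $w(1-m/p)$. Together with (2), (4), (9) and (10), this proves the following.

**Theorem 1.** *Let $p\ge5$ be a prime with $p\equiv2\pmod3$, and let $4\le m\le p$. Over a finite field depending only on $p$ and $m$, there are arbitrarily long linear codes defined by local codes of length $p^3+1$ and relative distance greater than $1-m/p$. Every symbol belongs to $p+1$ local codes, two local codes share at most one symbol, and their overlap graph has normalized second eigenvalue at most $3/p^2$. The overall rate and relative distance are at least*

$$\frac{m(m-3)}{2(p^2-p+1)}\qquad\text{and}\qquad\Big(1-\frac mp\Big)\Big(1-\frac mp-\frac3{p^2}\Big).$$

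### 3.2 Nearly Orthogonal Subpatterns

Given $S\ge2$ and $\varepsilon>0$, take $m=4$ and a prime $p\equiv2\pmod3$ with $p\ge\max\{100,\,S,\,9/\varepsilon\}$. Let $H$ be a power of 2 greater than $q$. Assign to the symbols $\gamma\in\mathbb F_q$ distinct rows $r_\gamma$ of the Sylvester–Hadamard matrix of order $H$, omitting the constant row. These rows are mutually orthogonal, and each sums to zero. A word $v\in V$ defines the pattern

$$x^{v}(z,a,b)=r_{v_z}\big(t(a)\big)\in\{\pm1\}.\tag{11}$$

The subpatterns of a subnetwork $g$, denoted $\xi_{g,1},\xi_{g,2},\dots$, are the distinct restrictions of these patterns to $g$, extended by zeros to the rest of the network.

At each point of its block, a subnetwork contains the same number of complete copies of a Hadamard row. Each subpattern therefore sums to zero. The inner product of two subpatterns of $g$ is $K$ times the fraction of the block on which their local words agree. By (8),

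$$0\le(\xi_{g,j},\xi_{g,j'})\le\frac{4K}p\le\varepsilon K,\qquad j\ne j'.\tag{12}$$

In the same way, the distance bound of Theorem 1 gives $0\le(x^v,x^{v'})\le9N/p\le\varepsilon N$ for $v\ne v'$.

A subnetwork has at most $M=q^{4p^2}$ subpatterns. This number does not depend on $R$, whereas $K$ grows with $R$, so we may fix $R$ with $M\le\varepsilon K/S$. The whole network then holds at most $GM\le\varepsilon N$ subpatterns. By (7), (9) and (10), the number of patterns is at least

$$q^{2n}=2^{cN},\qquad c=\frac{2\log_2q}{(p^2-p+1)R(R-1)}.\tag{13}$$

Very few of these need to be presented in order to store them all. The restriction of a uniformly random pattern to a subnetwork is uniform over its subpatterns, because restriction is linear in $v$. After $\lceil2M\ln N\rceil$ independent presentations, the probability that some subpattern has not appeared is at most $\varepsilon/N$.

### 3.3 Error Correction

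Each subpattern $\xi_{g,j}$ is associated with an indicator neuron $y_{g,j}\in\{0,1\}$. The synaptic parameter between this neuron and the pattern neuron $k$ is the Hebbian value $[\xi_{g,j}]_k$. Indicators of the same subnetwork inhibit each other. The update rules are

$$y_{g,j}=1\iff(\xi_{g,j},x)-K\sum_{j'\ne j}y_{g,j'}>\theta K,\tag{14}$$

$$x_k=+1\iff\sum_{g,j}y_{g,j}\,[\xi_{g,j}]_k\ge0,\tag{15}$$

with $\theta=2/3$ for $S=2$ and $\theta=1/2+2/p$ for $S\ge3$. The indicators start at zero, and each is updated once while the pattern neurons are held at the probe. Thereafter all neurons are updated one at a time, in any order in which each recurs indefinitely.

An indicator can switch on only when the others in its subnetwork are off. Each subnetwork therefore contributes at most one vote to (15). The connections are symmetric, and no update increases the energy

$$-\sum_{g,j}y_{g,j}\big((\xi_{g,j},x)-\theta K\big)+K\sum_g\sum_{j<j'}y_{g,j}\,y_{g,j'}.$$

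A change that leaves the energy constant must raise some $x_k$ or lower some $y_{g,j}$. The network consequently reaches an equilibrium.

Suppose that the probe differs from a stored pattern on a set $E$ of $\rho N$ neurons, where

$$\rho\le\rho_S=\max\Big\{\frac1{200},\ \frac14-\frac3{\sqrt S}\Big\}.\tag{16}$$

Put $\tau=(1-\theta)/2$, so that $\tau=1/6$ for $S=2$ and $\tau=1/4-1/p$ otherwise. Call a subnetwork *sound* if it contains fewer than $\tau K$ errors, that is, if its correct subpattern $\xi$ satisfies $(\xi,x)>\theta K$. For any other subpattern $\xi'$ of that subnetwork, (12) gives

$$(\xi,x)+(\xi',x)\le K+(\xi,\xi')\le2\theta K.\tag{17}$$

In a subnetwork that has been sound from the start, no wrong indicator has switched on, and the correct one has been on since its first update. It follows that *an update can produce an error at a neuron only if at least $S/2$ of its subnetworks have already been unsound*.

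We first show that fewer than $G/16$ subnetworks are ever unsound. Suppose otherwise. Order these subnetworks by the time at which they first become unsound, breaking ties arbitrarily, and let $W$ consist of the first $\lceil G/16\rceil$. Since $G>p^4$, the fraction $w=|W|/G$ lies between $1/16$ and $1/15$. Let $f_k$ be the fraction of the subnetworks of neuron $k$ that lie in $W$, and let $\langle\cdot\rangle$ denote the average over the pattern neurons. By (5),

$$\langle f\rangle=w,\qquad\langle(f-w)^2\rangle\le\lambda^2w,\qquad\lambda^2=\frac1S+\mu.\tag{18}$$

Consider the pairs $(g,k)$ for which $g\in W$ and $k$ is an erroneous neuron of $g$ at the time when $g$ first becomes unsound. There are at least $\tau K|W|=\tau wNS$ such pairs. At most $NS\langle f\,1_E\rangle$ of them have $k\in E$.

In each of the remaining pairs, the error was produced by an update. Hence $k$ belongs to at least $S/2$ members of $W$ that precede $g$, and in particular $f_k\ge1/2$. This bounds the number of these pairs by $NS\langle f\,1_{f\ge1/2}\rangle$. Each of them also accounts for at least $S/2$ edges inside $W$, namely those joining $g$ through $k$ to earlier members, and no edge is counted twice. By (5), there are at most $N\binom S2(w^2+\mu w)$ edges inside $W$. Dividing all counts by $NS$, we obtain

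$$\tau w\le\langle f\,1_E\rangle+\min\big\{w^2+\mu w,\ \langle f\,1_{f\ge1/2}\rangle\big\}.\tag{19}$$

Since $\langle f\,1_E\rangle\le\rho$ and $\mu\le0.0003$, the first term of the minimum gives

$$\rho\ge w(\tau-w-\mu)\ge\frac1{16}\Big(\frac16-\frac1{15}-\mu\Big)>\frac1{200}.$$

By (16), it must then be that $\rho\le1/4-3/\sqrt S$, and so $S>144$. The Cauchy–Schwarz inequality and (18) yield

$$\langle f\,1_E\rangle\le\rho w+\lambda\sqrt{\rho w}\le(\rho+2\lambda)w.$$

For $f\ge1/2$ and $w\le1/15$ we have $f\le3(f-w)^2$, so $\langle f\,1_{f\ge1/2}\rangle\le3\lambda^2w$. Also, $p\ge S>144$ implies $\lambda^2\le1.03/S$. The second term of the minimum in (19) now gives

$$\rho\ge\frac14-\frac1p-2\lambda-3\lambda^2\ge\frac14-\frac{2.4}{\sqrt S},$$

which is a contradiction.

Next, let $W$ be the set of subnetworks that are unsound in the final equilibrium, so that $w<1/16$, and suppose that it is not empty. By (14) and (17), every subnetwork outside $W$ votes for its correct subpattern. By (5), there is a subnetwork $g\in W$ for which the fraction of neighbors lying in $W$ is at most $w+\mu<0.063$.

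Suppose that $S\ge3$. Call a neuron of $g$ *protected* if the number $d$ of its other subnetworks that lie in $W$ is less than $(S-1)/3$. By Markov's inequality, fewer than $0.19K$ neurons of $g$ are unprotected. A protected neuron has $S\ge3d+2$, which together with $S\ge3$ gives $d+1<S/2$. It therefore receives a strict majority of correct votes and is correct. Thus $g$ has fewer than $0.19K<\tau K$ errors, contrary to $g\in W$.

Suppose that $S=2$. All but $0.063K$ neurons of $g$ receive a correct vote from their other subnetwork. If no wrong indicator of $g$ is on, these neurons are correct and $g$ is sound, again a contradiction. If the indicator of a wrong subpattern $\xi'$ is on, the tie rule in (15) gives these neurons the values of the componentwise maximum $\xi\vee\xi'$, where $\xi$ is the correct subpattern. As both subpatterns sum to zero,

$$(\xi',\,\xi\vee\xi')=\tfrac12\big(K+(\xi,\xi')\big)\le0.52K.$$

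Hence $(\xi',x)\le0.52K+2(0.063K)<2K/3$, and the indicator cannot be on at equilibrium.

It follows that $W$ is empty. All votes are then correct, and the final state is the stored pattern. Combining this with Section 3.2, we have the following.

**Theorem 2.** *For every integer $S\ge2$ and every $\varepsilon>0$, there are constants $K$ and $c>0$, and arbitrarily large nested networks of nesting degree $S$ and subnetwork size $K$, with these properties.*

1. *Each subnetwork stores at most $\varepsilon K/S$ subpatterns, whose mutual inner products lie between $0$ and $\varepsilon K$. There are at most $\varepsilon N$ indicator neurons.*
2. *The subpatterns combine without conflict into a set of at least $2^{cN}$ patterns, whose mutual inner products lie between $0$ and $\varepsilon N$.*
3. *Suppose that a probe differs from one of these patterns in at most $\max\{1/200,\,1/4-3/\sqrt S\}\,N$ positions, and that the indicators, starting at zero, are each updated once while the probe is held. Then the rules (14) and (15) lead to that pattern exactly, under every subsequent asynchronous order in which each neuron recurs indefinitely.*

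### 3.4 On the Role of the Nesting Degree

For $S=1$ the subnetworks are disconnected. If two different patterns are stored, one subpattern of the first can be replaced by a different subpattern taken from the second. The result is an equilibrium within distance $K$ of the first pattern, so a constant fraction of errors cannot be corrected with bounded $K$. Nesting degree 2 is therefore the smallest for which Theorem 2 can hold.

Suppose, on the other hand, that a memory of any kind corrects every set of $(1/4+\delta)N$ errors, for a fixed $\delta>0$. For large $N$, its patterns are then more than $(1/2+\delta)N$ apart, and by Plotkin's bound [22] their number is bounded in terms of $\delta$. The fraction $\rho_S$ thus approaches, as the nesting degree increases, the largest value compatible with an unbounded number of patterns.

## 4 Examples

Take $p=11$ and $m=4$ in Theorem 1. Each block has 1332 points, and each point lies in 12 blocks, so there are 111 unknown symbols per block. Two different local words agree in at most 480 positions, so each block imposes at least 851 equations that are independent within the block. The equations outnumber the unknowns by more than seven to one. Nevertheless, the solution space has dimension at least twice the number of blocks, however large the system is.

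Take next $p=101$ and $m=25$. Every symbol now belongs to 102 local codes, each of relative distance greater than $0.75$. The overall rate is at least $275/10101>0.027$, and the overall relative distance exceeds $0.56$. More generally, if $m/p$ tends to $r$ as $p$ grows, the two bounds of Theorem 1 tend to $r^2/2$ and $(1-r)^2$. Both limits are positive for $0<r<1$, although the number of local codes through each symbol increases without bound.

For the networks of Theorem 2, the guaranteed fraction of corrected errors is $0.5\%$ at nesting degree 2, $10\%$ at nesting degree 400, and $20\%$ at nesting degree 3600. The constants have not been optimized. In particular, the subnetwork size $K$ is very large and the exponent $c$ very small, although neither depends on the size of the network.

## 5 Conclusion

Subnetworks of bounded size, each storing a few nearly orthogonal subpatterns and sharing every pattern neuron with other subnetworks, can hold exponentially many conflict-free patterns. With indicator neurons set by the probe, they correct a constant fraction of arbitrary errors at nesting degree 2, and nearly the optimal fraction at high nesting degree. This is possible because the nesting can be chosen so that most of the agreement conditions follow from the others. Whether the same can be achieved with exactly orthogonal subpatterns and the outer-product rule alone is not settled here.

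## References

[1] J. J. Hopfield, "Neural networks and physical systems with emergent collective computational abilities," *Proc. Natl. Acad. Sci. USA* 79, 1982.

[2] R. J. McEliece, E. C. Posner, E. R. Rodemich and S. S. Venkatesh, "The capacity of the Hopfield associative memory," *IEEE Trans. Inform. Theory* 33, 1987.

[3] Y. Baram, "Nested neural networks," NASA Technical Memorandum 101032, 1988.

[4] R. M. Tanner, "A recursive approach to low complexity codes," *IEEE Trans. Inform. Theory* 27, 1981.

[5] M. Sipser and D. A. Spielman, "Expander codes," *IEEE Trans. Inform. Theory* 42, 1996.

[6] G. Zémor, "On expander codes," *IEEE Trans. Inform. Theory* 47, 2001.

[7] S. Kopparty and I. Tamo, "Algebraic expander codes," preprint, 2026.

[8] I. Dinur, S. Liu and R. Y. Zhang, "New codes on high dimensional expanders," arXiv:2308.15563.

[9] C. Hillar and N. M. Tran, "Robust exponential memory in Hopfield networks," arXiv:1411.4625.

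[10] A. Karbasi, A. H. Salavati and A. Shokrollahi, "Convolutional neural associative memories: massive capacity with noise tolerance," arXiv:1407.6513.

[11] R. Chaudhuri and I. Fiete, "Bipartite expander Hopfield networks as self-decoding high-capacity error correcting codes," *Advances in Neural Information Processing Systems* 32, 2019. See also arXiv:1704.02019.

[12] M. A. Tsfasman, S. G. Vlăduţ and Th. Zink, "Modular curves, Shimura curves, and Goppa codes, better than Varshamov–Gilbert bound," *Math. Nachr.* 109, 1982.

[13] S. H. Hansen, "Error-correcting codes from higher-dimensional varieties," *Finite Fields Appl.* 7, 2001.

[14] J. F. Voloch and M. Zarzar, "Algebraic geometric codes on surfaces," *Séminaires et Congrès* 21, Soc. Math. France, 2010.

[15] E. de Shalit and E. Z. Goren, "A theta operator on Picard modular forms modulo an inert prime," *Res. Math. Sci.* 3, 2016.

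[16] E. de Shalit and E. Z. Goren, "Supersingular curves on Picard modular surfaces modulo an inert prime," *J. Number Theory* 171, 2017.

[17] M. Larsen, "Arithmetic compactification of some Shimura surfaces," in *The Zeta Functions of Picard Modular Surfaces*, CRM, Montréal, 1992.

[18] O. Bültel and T. Wedhorn, "Congruence relations for Shimura varieties associated to some unitary groups," *J. Inst. Math. Jussieu* 5, 2006.

[19] I. Vollaard, "The supersingular locus of the Shimura variety for GU(1,s)," *Canad. J. Math.* 62, 2010.

[20] R. Hartshorne, *Algebraic Geometry*, Springer, 1977.

[21] A. Beauville, *Complex Algebraic Surfaces*, 2nd ed., Cambridge University Press, 1996.

[22] M. Plotkin, "Binary codes with specified minimum distance," *IRE Trans. Inform. Theory* 6, 1960.
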